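# The Price of Attribution in Conversion Funnel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms decide which ads to keep by splitting each conversion among the ads that preceded it and comparing each ad's credit with a hurdle. We ask how many conversions this practice can lose, and which split loses the fewest. We place the split inside the pathwise learning algorithm of Iyengar and Singal (2024). The *price* of a rule is the worst-case factor by which the learned policy falls short of the best policy with the same email volume. On $T$-day funnels, uniform (Shapley) attribution has price exactly $T$, and no fixed rule does better on all funnels. With one email per state and at most $K$ consumer stages, the best price is $\Theta(K\ln(eT/K))$. For $K=1$ it is $(e+o(1))\ln T$, and every rule that attains it is U-shaped. On journeys of almost every length, such a rule gives $1-1/e$ of the credit to the opening emails and $1/e$ to the closing emails. A rule that consults the algorithm's beliefs brings the price arbitrarily close to one.

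*Key words:* attribution, conversion funnel, Markov decision process, worst-case analysis

## 1. Introduction

A purchase often follows a long sequence of ads. To judge these ads, firms use an *attribution rule*, which divides each conversion among them. Familiar rules give everything to the last ad, divide equally, favor recent ads, or give 40% each to the first and the last. Ads that earn too little credit are discontinued.

Iyengar and Singal (2024) turn attribution into a learning algorithm for email campaigns. An optimization module chooses emails by sampling from Beta beliefs, and an attribution module updates those beliefs. Their best-performing variant, pathwise model-free approximate Bayesian learning (pMFABL), rewards every email on a converting path. They compare this with uniform attribution. However, pMFABL gives each email a *whole* conversion, whereas an attribution rule has only one conversion to distribute.

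The distinction matters when emails are scarce, since the size of the credit then determines whether an email is sent. We therefore ask: *if the attribution module must split each conversion, how good can the resulting decisions be, and what is the best split?*

### 1.1. Our Approach and Contributions

**Model.** We give pMFABL an attribution rule and a hurdle that an email's credit must clear. We compare the policy it learns with the best policy that sends no more emails. The worst-case ratio of their conversions is the price of the rule.

**Fixed Rules.** A fixed rule may use the consumer's entire sequence of states, but not the transition probabilities. For a horizon of $T$ days we obtain the following prices.

| Funnel | Emails per state | Best price of a fixed rule | Result |
|---|---|---|---|
| Worst case | Any | Exactly $T$ | Theorem 1 |
| State is the day | One | $(e+o(1))\ln T$ | Theorem 2 |
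| Day and $K$ stages | One | $\Theta(K\ln(eT/K))$ | Theorem 3 |
| State is the day | Two | Between $\Omega(T/\ln T)$ and $T$ | Proposition 2 |

Our main result is Theorem 2. It gives the exact price of every rule in its setting and shows that asymptotic optimality forces a U-shape.

**Beliefs.** With one more pair of counts per email, an adaptive rule has price arbitrarily close to one (Theorem 4). The losses in the table thus come from fixing the split in advance.

### 1.2. Related Literature

**Attribution as Measurement.** Singal et al. (2022) justify Shapley-based attribution in the Markov funnel axiomatically and relate it to an equal split among the distinct state-action pairs on a path. No pair repeats in our setting, so this is the uniform rule. Theorem 1 justifies it through the decisions it produces. An et al. (2025) bound worst-case attribution accuracy when platforms report strategically.

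**Attribution and Decisions.** The closest formulation is that of Bompaire et al. (2020). They split a reward among displays and value each display by its expected share, as we do, and they identify a myopically optimal split. Our benchmark is the dynamically optimal policy. Geyik et al. (2015) allocate budgets from attributed returns. Jordan et al. (2011), Berman (2018), Danaher and van Heerde (2018), and Konitzer (2026) exhibit distortions caused by particular forms of attribution. We are not aware of earlier bounds on lost conversions that are optimal over all fixed rules.

**Sharing and Planning.** The conflict between balanced shares and efficiency goes back to Holmström (1982). Our condition (EC.1) is in the spirit of the summability of cost shares (Roughgarden and Sundararajan 2009). Proposition 2 uses the compounding losses that Kleinberg et al. (2016) found for sophisticated present-biased agents.

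**Outline.** We give examples in §2 and the model in §3. We study fixed rules in §4 and an adaptive rule in §5, and conclude in §6. Full proofs are in the e-companion.

## 2. Motivating Examples

Suppose an email is sent only if its expected credit reaches a small hurdle $\eta$.

**Example 1 (Unsplit Credit).** One segment converts with probability $1.01\eta$, but only after $T$ emails. A much larger segment converts with probability $0.99\eta$ after one email. If every email receives a whole conversion, the firm serves only the first segment. The same volume would yield nearly $T$ times as many conversions in the second.

**Example 2 (Screening).** Almost everyone quits after the first email. The few who stay convert after email $T$. The campaign costs about one email per consumer, yet the uniform rule gives that email only $1/T$ of the conversions.

**Example 3 (Unraveling).** Email $t$ converts immediately with probability just below $t\eta$. Under the uniform rule, email $T$ misses the hurdle and is dropped. Email $T-1$ then has no later conversions to share in and is dropped too, and so on.

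Example 2 calls for weight on opening emails, and Example 3 for weight on closing emails. Similar examples arise at every time scale, and they all compete for one unit of credit.

## 3. Consumer Behavior Model and the Price of Attribution

### 3.1. The Conversion Funnel

**State Space.** A *funnel graph* $\mathcal G$ has finitely many states, arranged in days $1,\dots,T$. Day 1 has a single state, from which every state can be reached, and each edge leads to the next day. A *journey* is a path $z=(s_1,\dots,s_\ell)$ starting on day 1.

**Actions and Transitions.** An *instance* consists of a hurdle $\eta\in(0,1)$ and finitely many observable consumer segments with positive probabilities. Each segment has its own copy of $\mathcal G$ and its own transition probabilities. Email $a\in\{1,\dots,A\}$ at state $s$ leads to $s'$ with probability $p_{sas'}$, where $s'$ is a successor of $s$, conversion $c$, or quitting $q$. Action $0$ ends the campaign without a conversion. We ignore states that no policy can reach in the instance.

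**Performance.** Let $v(\pi)$ be the conversion probability of a policy $\pi$, and $b(\pi)$ its expected number of emails per consumer. Define
$$v^*(b)=\max\{v(\pi'):b(\pi')\le b\},$$
where $\pi'$ may be randomized and history-dependent.

**Attribution.** A *fixed rule* assigns shares $w(t,z)\ge0$ to the emails of a converting journey $z$ of length $\ell$, with $\sum_{t=1}^{\ell}w(t,z)=1$. It is *forward* if $w(t,z)$ depends only on $(s_t,\dots,s_\ell)$. Rules based on position and length are forward, because states record the day.

**Stable Policies.** Let $\pi$ be a deterministic Markov policy and $s$ a state on day $t$. The *attributed value* of email $a$ is
$$C^\pi_{sa}=\mathbb E\big[w(t,z)\mathbf 1\{\text{conversion}\}\mid a\text{ is sent at }s,\ \pi\text{ is followed afterward}\big].$$
Set $C^\pi_{s0}=\eta$. We call $\pi$ *stable* if $\pi(s)\in\arg\max_{a\ge0}C^\pi_{sa}$ at every state. Stable policies exist by backward induction.

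For a rule that is not forward, $C^\pi_{sa}$ involves an average over the routes to $s$ that are possible in the instance. The choice of average will not matter: our lower bounds hold for every choice, and our upper bounds use forward rules.

### 3.2. Learning with Split Credit

We modify pMFABL as follows. Each pair $(s,a)$ with $a\ge1$ starts with positive counts $(\alpha_{sa},\beta_{sa})$. Consumers $n=1,2,\dots$ are served in turn.

**Optimization Module.** At state $s$, draw a $\mathrm{Beta}(\alpha_{sa},\beta_{sa})$ score for each email and give action $0$ the score $\eta$. With probability $n^{-1/T}$ choose an action uniformly at random. Otherwise choose the highest score.

**Attribution Module.** If the consumer converts with journey $z$, select one of her emails, choosing email $t$ with probability $w(t,z)$, and add one to its $\alpha$ count. Add one to the $\beta$ count of every email she received that was not selected.

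**Proposition 1 (Convergence).** *Suppose $w$ is forward and the instance has a unique stable policy $\pi$. Almost surely, each belief concentrates at $C^\pi_{sa}$, and conversions and emails per consumer converge to $v(\pi)$ and $b(\pi)$.*

The proof is a routine backward induction (§EC.1). It leads us to define the *price* of a rule and the best price on a graph:
$$L_A(w,\mathcal G)=\sup\frac{v^*(b(\pi))}{v(\pi)},\qquad L_A^*(\mathcal G)=\inf_w L_A(w,\mathcal G).$$
The supremum runs over instances with $A$ emails per state and their stable policies with $b(\pi)>0$. It covers every hurdle, including one tuned to meet a budget. Duplicating emails shows that $L_A\ge L_1$.

## 4. Optimal Fixed Attribution Rules

### 4.1. General Funnels

The *two-lane graph* has two states on each of days $2,\dots,T$ and all edges between consecutive days.

**Theorem 1 (Minimax Optimality of the Uniform Rule).** *The rule $w(t,z)=1/\ell$ has price exactly $T$ for every $T$-day graph and every $A$. On the two-lane graph every fixed rule has $L_1\ge T$, with equality only if it is uniform on all journeys of length $T$.*

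*Proof Sketch.* Under the uniform rule, all states pursue a common objective that is within a factor $T$ of the conversion probability. For the lower bound, we hide in each converting journey the one email that caused the conversion. See §EC.3. ∎

### 4.2. Drip Funnels

In the *drip graph* $\mathcal D_T$, the state is the day. With $A=1$, the firm has a prepared sequence of emails and decides how far to run it for each segment. A journey is determined by its length, so we write $w(t,\ell)$. Let $H_t=\sum_{i\le t}1/i$ and $1/0=\infty$, and define
$$\Phi_0=0,\qquad \Phi_\ell=\max_{1\le t\le\ell}\Big\{\Phi_{t-1}+\frac1{w(t,\ell)}\Big\}.$$

**Theorem 2 (Optimal Price and Shape).**

*(a) For every rule,*
$$L_1(w,\mathcal D_T)=\max_{1\le t\le\ell\le T}\ \frac1t\Big(\Phi_{t-1}+\frac1{w(t,\ell)}\Big).$$

*(b) The best price satisfies*
$$e\ln T-O\big(\sqrt{\ln T\,\ln\ln T}\big)\le L_1^*(\mathcal D_T)\le eH_T.$$

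*(c) Take any sequence of rules with price $(e+o(1))\ln T$, and let $M=\lfloor T/\lceil\ln T\rceil\rfloor$. For all but $o(T)$ lengths $\ell\le T$, the first $M$ emails receive $1-1/e+o(1)$ of the credit, the last $M$ receive $1/e+o(1)$, and all others together receive $o(1)$.*

The upper bound comes from an explicit rule. Put $L=eH_T$, and for $0\le t\le T$ let $\theta_t\in[0,L]$ solve $\theta_te^{-\theta_t/L}=H_t$. Give email $t$ the share
$$\frac1{t\,(L-\theta_{t-1})}+\frac1{(\ell-t+1)\,\theta_\ell},\tag{1}$$
and give any remainder to the first email.

*Proof Sketch.* The term $\Phi_{t-1}$ measures unraveling before day $t$, and $1/w(t,\ell)$ measures screening on day $t$. Credit reserved against screening is unavailable to closing emails. This worsens unraveling, which in turn forces a larger reserve on later days. By the time the unreserved credit has fallen to $r$, the logarithm of the day is at most about $Lr\ln(1/r)$, where $L$ is the price. This expression peaks at $r=1/e$, which yields both the constant and the shape. See §EC.4. ∎

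Part (a) also prices the familiar rules. For $T\ge3$, first-touch and last-touch attribution have infinite price. Time decay, with $w(t,\ell)\propto\gamma^{\ell-t}$ and $\gamma<1$, has price at least $\gamma^{-(T-1)}$. The 40/20/40 rule has price at least $(5T-9)/2$, because it neglects the second email. A U-shape alone is therefore not enough. For the 14-day horizon of Iyengar and Singal, rule (1) has price below $8.9$, against $14$ for the uniform rule.

### 4.3. Funnels with Several Stages

For $1\le K\le T$, the *$K$-stage graph* $\mathcal G_{T,K}$ has states $(t,j)$ with $1\le j\le\min\{t,K\}$. Each day a consumer who remains active stays in her stage $j$ or advances by one. Thus $\mathcal G_{T,1}=\mathcal D_T$.

**Theorem 3 (Price with $K$ Stages).** *With $D=K\ln(eT/K)$,*
$$D/24\le L_1^*(\mathcal G_{T,K})\le4D.$$

Let $d(t,z)$ count the emails from day $t$ onward that are sent in the same stage as email $t$, including that email. The upper bound is attained by the shares
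$$\frac1{2D}\Big(\min\Big\{1,\frac Kt\Big\}+\frac1{d(t,z)}\Big),\tag{2}$$
again with the remainder going to the first email. This rule treats each advance in stage as an intermediate conversion. The proof is in §EC.5.

Theorems 2 and 3 take the content of each email as given. This restriction is needed, because almost all of the gain disappears when split credit also chooses the content (§EC.6).

**Proposition 2 (Choice of Content).** $L_2^*(\mathcal D_T)\ge T/(10+50\ln T)$.

## 5. Value of Beliefs

We now let the split depend on what has been learned. Fix $\gamma\in(0,1)$ and put $\kappa(g)=g-\gamma(g-\eta)^+$. Each email $(s,a)$ keeps a second pair of positive counts $(\alpha'_{sa},\beta'_{sa})$, with mean $g_{sa}=\alpha'_{sa}/(\alpha'_{sa}+\beta'_{sa})$.

**Commission Rule.** A conversion creates a token, which is handed to the last email. An email that receives the token keeps it with probability $\kappa(g_{sa})/g_{sa}$ and otherwise passes it to the preceding email. The first email always keeps it. After every consumer, each email sent updates two counts:

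- It increments $\alpha'$ if it received a token, and $\beta'$ otherwise.
- It increments $\alpha$ if it kept a token, and $\beta$ otherwise.

Each conversion is still credited to exactly one email, and the optimization module is unchanged. Define, by backward induction,
$$\Gamma_{s0}=\eta,\qquad \Gamma_{sa}=p_{sac}+\gamma\sum_{s'\ne c,q}p_{sas'}\Big(\max_{a'\ge0}\Gamma_{s'a'}-\eta\Big)\quad(a\ge1).$$

**Theorem 4 (Near-Optimality).** *For any graph and any $A$, suppose $\Gamma_{sa}$ has a unique maximizer $\pi(s)$ at each state. Under the commission rule, conversions and emails per consumer converge almost surely to $v(\pi)$ and $b(\pi)$, and*
$$v(\pi)\ge\gamma^{T-1}v^*(b(\pi)).$$

The rule implements a discounted Lagrangian dynamic program (Altman 1999) by passing payments backward, much like the bucket brigade of Holland (1985). Taking $\gamma=1-\delta/T$ loses at most a fraction $\delta$ of the conversions. In exchange, differences between attributed values above the hurdle shrink by the factor $1-\gamma$ after day 1. The proof is in §EC.7.

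## 6. Concluding Remarks

We have measured attribution rules by the decisions they produce. The uniform rule is the safest choice when nothing is known about the funnel. For a prepared sequence of emails, harmonic weights at both ends reduce the price from linear to logarithmic. A rule that learns removes almost all of the loss.

Our guarantees concern the limiting policy and do not bound the time needed to learn it. The upper bounds also assume that withholding an email ends the campaign, so they do not cover pauses or organic conversions. These extensions, and the leading constant for $K\ge2$, remain open.

# E-Companion

Sums over $s'$ exclude $c$ and $q$. Intervals are intervals of integers.

## EC.1. Proof of Proposition 1

Given the past, forced exploration brings consumer $n$ to any given pair $(s,a)$ with probability at least a constant times $(n^{-1/T})^T=1/n$. By the conditional Borel–Cantelli lemma, every pair is visited infinitely often.

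We show by backward induction on the day that the probability of choosing $\pi(s)$ at $s$ tends to one. Suppose this holds on all later days. Then the conditional probability that a visit to $(s,a)$ increments $\alpha_{sa}$ tends to $C^\pi_{sa}$. By the strong law for bounded martingale differences, the belief mean has the same limit. The belief variance tends to zero.

Uniqueness of the stable policy means that $\pi(s)$ is the only maximizer of $C^\pi_{sa}$. Since forced exploration vanishes, the induction step follows. The same strong law, applied to conversions and emails, gives the remaining claims. ∎

## EC.2. Supporting Lemmas

For a forward rule and a stable $\pi$, let $V(s)$ and $B(s)$ be the conversion probability and the expected number of emails from $s$ onward. Let $W(s)=\max_{a\ge0}C^\pi_{sa}-\eta$.

**Lemma EC.1.** $V(s)-\eta B(s)\ge W(s)\ge0$.

**Proof.** If $\pi$ stops at $s$, all terms vanish. Otherwise, the emails from $s$ onward share at most one unit per conversion. So $V(s)-\eta B(s)$ is at least the expected sum of $C^\pi_{s_t\pi(s_t)}-\eta$ over these emails. Every term is nonnegative, and the first equals $W(s)$. ∎

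The next lemma supplies our lower bounds. Let $x=(x_1,\dots,x_m)$ be a journey and $y$ a possibly empty path disjoint from $x$, both indexed by day. An *exit at $u\le m$* is a journey that begins with $(x_1,\dots,x_u)$ and then either ends, or moves to $y_{u+1}$ and follows $y$ to its end.

**Lemma EC.2.** *Let $[t_1,u_1],\dots,[t_J,u_J]$ be disjoint intervals in $[1,m]$, in increasing order, and let $z_j$ be an exit at $u_j$. Every fixed rule satisfies*
$$\sum_{j=1}^J\frac1{w(t_j,z_j)}\le m\,L_1(w,\mathcal G).$$

**Proof.** Fix numbers $0<\xi_j<1/w(t_j,z_j)$ and a small $\eta$. In segment 1, emails move the consumer along $x$. At $x_{u_j}$ she takes exit $z_j$ with probability $\eta\xi_j$, in which case she follows it and converts after its last email. If she takes no exit, she quits after $x_m$. Each state of $x$ has only one possible route.

Every stable policy stops at each $x_{t_j}$, by backward induction on $j$. Indeed, if $j=J$ or the policy stops at $x_{t_{j+1}}$, the attributed value at $x_{t_j}$ is at most $\eta\xi_jw(t_j,z_j)<\eta$. States before $x_{t_1}$ then have attributed value zero, so segment 1 receives no email. Always emailing it would yield $\eta\sum_j\xi_j+O(\eta^2)$ conversions from $m'=m+O(\eta)$ emails per consumer.

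Segment 2 is $m'$ times as large. Its first email converts with probability $\eta+\eta^2$, and otherwise the consumer quits. Every stable policy sends this email. Serving segment 1 instead uses the same volume and multiplies conversions by $\sum_j\xi_j/m+O(\eta)$. Let $\eta\to0$, and then let $\xi_j\uparrow1/w(t_j,z_j)$. ∎

For a forward rule and a path $z$ starting on any day, write $w[z]$ for the share of the first email of $z$ in a journey that ends with $z$.

**Lemma EC.3.** *Let $w$ be forward and $L\ge1$. Suppose*
$$(t_1-1)+\sum_{j=1}^J\frac1{w[z_j]}\le Lm\tag{EC.1}$$
*for every journey $(x_1,\dots,x_m)$, all days $t_1<\dots<t_J\le m$, and all paths $z_j$ that start at $x_{t_j}$ and, for $j<J$, avoid $x_{t_{j+1}}$. Then $L_1(w,\mathcal G)\le L$.*

**Proof.** Let $\pi$ be stable, and let $Q(s)$ be the conversion probability from emailing at $s$ and then following $\pi$. Where $\pi$ sends, $Q=V$. Where it stops, $V(s)=0$. For such an $s$, let $z(s)$ minimize $w[\cdot]$ among the paths from $s$ whose later states are all states where $\pi$ sends. Then
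$$w[z(s)]\,Q(s)\le C^\pi_{s1}\le\eta.\tag{EC.2}$$

Draw the journey $(x_1,\dots,x_n)$ that a consumer would follow if always emailed, and set $V(x_{n+1})=B(x_{n+1})=0$. The policy $\pi$ sends its first $\sigma$ emails, and a competitor $\pi'$ sends its first $\sigma'$. Since $Q(s)=p_{s1c}+\sum_{s'}p_{s1s'}V(s')$, telescoping gives
$$v(\pi')-v(\pi)=\mathbb E\Big[\sum_{t\le\sigma'}(Q-V)(x_t)-V(x_{\sigma'+1})\Big].$$

The sum is at most $\eta(L\sigma'-\min\{\sigma,\sigma'\})$. If $\pi$ stops at none of $x_1,\dots,x_{\sigma'}$, this holds because $L\ge1$. Otherwise, let $t_1<\dots<t_J\le\sigma'$ be the days of the states at which it stops. Then $t_1-1=\sigma$, and (EC.1) and (EC.2) apply with $z_j=z(x_{t_j})$.

By Lemma EC.1 and the Markov property,
$$\mathbb EV(x_{\sigma'+1})\ge\eta\,\mathbb EB(x_{\sigma'+1})\ge\eta\,\mathbb E(\sigma-\sigma')^+.$$
Hence $v(\pi')-v(\pi)\le\eta(Lb(\pi')-b(\pi))$. If $b(\pi')\le b(\pi)$, this is at most $(L-1)\eta b(\pi)\le(L-1)v(\pi)$, again by Lemma EC.1. ∎

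Finally, put $\varphi(u)=\max\{1,\ln u-2\}$, so that $\varphi(u)\ge\frac14\ln(eu)$. For real $\mu\ge1$ and an integer $1\le M\le\lceil\mu\rceil$,
$$\sum_{d=1}^M\frac1d\Big(1-\frac{d-1}\mu\Big)^2\ge\varphi(M+1).\tag{EC.3}$$
Indeed, the first term is $1$, and expanding the square gives at least $H_M-2(M-1)/\mu\ge\ln(M+1)-2$.

## EC.3. Proof of Theorem 1

**Upper Bound.** Under the uniform rule, all emails of a journey have the same share. So for $s$ on day $t$ and $a\ge1$,
$$W(s)+\eta\ge C^\pi_{sa}=\frac{p_{sac}}t+\sum_{s':\pi(s')\ne0}p_{sas'}C^\pi_{s'\pi(s')}\ge\frac{p_{sac}}T+\sum_{s'}p_{sas'}W(s').$$
Sum this over the emails of any policy $\pi'$ and take expectations. With $s_1$ the initial state, $W\ge0$ and Lemma EC.1 give
$$v(\pi')/T-\eta b(\pi')\le\mathbb EW(s_1)\le v(\pi)-\eta b(\pi).$$
Thus the price is at most $T$. Lemma EC.2, with $m=1$ and an exit of length $T$, shows that it equals $T$.

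**Lower Bound.** Let $x$ be a journey of length $T$ in the two-lane graph, and let $y$ use the other state on each of days $2,\dots,T$. Let $z^t(x)$ follow $x$ through day $t$ and $y$ afterward. Lemma EC.2 with the intervals $[t,t]$ gives
$$L_1\ge\frac1T\sum_{t=1}^T\frac1{w(t,z^t(x))}.$$
For each $t$, the map $x\mapsto z^t(x)$ permutes the journeys of length $T$. Averaging over $x$ shows that $L_1$ is at least the average over these journeys $z$ of $\frac1T\sum_t1/w(t,z)$. By Cauchy–Schwarz each such quantity is at least $T$, with equality only for equal shares. ∎

## EC.4. Proof of Theorem 2

### EC.4.1. The Exact Price

The number $\Phi_m$ is the largest sum of $1/w(t,\ell)$ over a family of disjoint intervals $[t,\ell]\subseteq[1,m]$, because any such family extends to a partition. Let $L$ denote the right side of (a), and note that $L\ge1$.

Fix $t\le\ell$ and apply Lemma EC.2 with $x$ on days $1,\dots,t$ and $y$ on days $t+1,\dots,\ell$. Use an optimal family for $\Phi_{t-1}$, with exits ending on $x$, together with $[t,t]$ and the exit of length $\ell$. This shows that the price is at least $L$.

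Conversely, the paths $z_1,\dots,z_{J-1}$ in (EC.1) are disjoint intervals in $[t_1,t_J-1]$. Each singleton before $t_1$ contributes at least $1$ to a family. So the left side of (EC.1) is at most $\Phi_{t_J-1}+1/w[z_J]\le Lt_J\le Lm$. Lemma EC.3 completes the proof of (a).

### EC.4.2. The Upper Bound

With $L=eH_T$, the function $\theta e^{-\theta/L}$ increases from $0$ to $H_T$ on $[0,L]$. Hence $0=\theta_0<\dots<\theta_T=L$, and
$$\frac1t=\int_{\theta_{t-1}}^{\theta_t}\Big(1-\frac\theta L\Big)e^{-\theta/L}\,d\theta\le(L-\theta_{t-1})\big(e^{-\theta_{t-1}/L}-e^{-\theta_t/L}\big).$$
The first terms in (1) therefore sum to at most $1-e^{-\theta_\ell/L}$. The second terms sum to $H_\ell/\theta_\ell=e^{-\theta_\ell/L}$. So (1) defines a rule.

Its second term gives $\Phi_m\le m\theta_m$, and its first gives $1/w(t,\ell)\le t(L-\theta_{t-1})$. Thus $\Phi_{t-1}+1/w(t,\ell)\le Lt$, and (a) applies.

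### EC.4.3. The Lower Bound

Let $w$ have finite price $L$. Define
$$g_t=Lt-\Phi_{t-1},\qquad r_m=1-\sum_{t\le m}\frac1{g_t}.$$
By (a), $g_t>0$ and $w(t,\ell)\ge1/g_t$ for every $\ell\ge t$. The emails after day $m$ thus share at most $r_m$. The sequence $r_m$ is strictly decreasing with $r_T\ge0$. Part (a) also gives $\Phi_T\le LT$.

**Step 1: Closing Emails.** Let $0\le m<n\le T$, $k=n-m$, and $1\le M\le k$. The $k-d+1$ intervals of length $d$ in $[m+1,n]$ split into $d$ families of disjoint intervals. In each family the sum of $1/w$ is at most $\Phi_n-\Phi_m$. By Cauchy–Schwarz, the sum of $w$ over all these intervals is at least $(k-d+1)^2/(d(\Phi_n-\Phi_m))$. Summing over $d\le M$ and using (EC.3),
$$\frac1k\sum_{\substack{m<t\le\ell\le n\\ \ell-t<M}}w(t,\ell)\ge\frac{k\,\varphi(M+1)}{\Phi_n-\Phi_m}.$$
For $M=k$ the left side is at most $r_m$, so
$$\Phi_n\ge k(\ln k-2)/r_m.\tag{EC.4}$$
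For $m=0$ and $n=T$ we obtain
$$\frac1T\sum_{\ell=1}^T\ \sum_{t=\max\{1,\ell-M+1\}}^{\ell}w(t,\ell)\ge\frac{\varphi(M+1)}L.\tag{EC.5}$$

**Step 2: Depletion of Credit.** Set
$$X=\ln T,\quad R=\lceil X\rceil,\quad \Delta=\ln(R+1)+2,\quad \delta=\sqrt{\Delta/X},\quad \rho=1-\delta.$$
Take $T$ large enough that $9\le R<T$ and $\delta<1$. Let $\tau_i$ be the least $m\in[1,T]$ with $r_m\le\rho^i$, or $T$ if there is none. Then $\tau_0=1$. Let $I\ge1$ be the first index with $R\tau_I\ge T$. It exists because $r_{T-1}>0$.

Fix $i<I$, so that $r_{\tau_i}\le\rho^i$. For $R\tau_i<t\le T$, the number $k=t-1-\tau_i$ is at least $8\tau_i>e^2\tau_i$ and at least $(1-2/R)t$. Applying (EC.4) with $m=\tau_i$ and $n=t-1$ gives
$$0<g_t\le t\Lambda_i,\qquad\text{where }\Lambda_i=L-(1-2/R)\rho^{-i}\ln\tau_i.$$
In particular $\Lambda_i>0$. If $\tau_{i+1}>R\tau_i+1$, then
$$\delta\rho^i\ge r_{R\tau_i}-r_{\tau_{i+1}-1}=\sum_{t=R\tau_i+1}^{\tau_{i+1}-1}\frac1{g_t}\ge\frac1{\Lambda_i}\ln\frac{\tau_{i+1}}{R\tau_i+1}.$$
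So whether or not $\tau_{i+1}>R\tau_i+1$,
$$\ln\tau_{i+1}\le\ln\tau_i+\ln(R+1)+\delta\rho^i\Lambda_i\le\rho\ln\tau_i+\delta\rho^iL+\Delta,$$
where the last step uses $\ln\tau_i\le R$.

**Step 3: The Constant.** By induction, $\ln\tau_I\le LI\delta\rho^{I-1}+\Delta/\delta$. Also $\ln\tau_I\ge X-\Delta$ and $\delta\le\ln(1/\rho)$. With $\psi(r)=r\ln(1/r)$, these inequalities give
$$L\,\psi(\rho^I)\ge\rho\,(X-\Delta-\Delta/\delta)\ge X-3\sqrt{\Delta X}.\tag{EC.6}$$
Since $\psi\le1/e$, this proves (b).

### EC.4.4. The Shape

If $L=(e+o(1))X$, then (EC.6) forces $\psi(\rho^I)\to1/e$. The unique maximizer of $\psi$ on $[0,1]$ is $1/e$, and $\rho\to1$. Hence $\rho^{I-1}\to1/e$.

Now $M=\lfloor T/R\rfloor\ge\tau_{I-1}$, so $r_M\le1/e+o(1)$. Uniformly over $\ell\ge2M$, the first $M$ emails therefore receive at least $1-1/e-o(1)$, and the last $M$ receive at most $1/e+o(1)$.

By (EC.5), the last $M$ emails receive at least $1/e-o(1)$ on average over $\ell$. Only $o(T)$ lengths are below $2M$. Markov's inequality then shows that the closing share is $1/e+o(1)$ for all but $o(T)$ lengths. The shares sum to one, which proves (c). ∎

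## EC.5. Proof of Theorem 3

**Upper Bound.** We have $\sum_{t\le T}\min\{1,K/t\}\le D$. If a journey spends $n_1,\dots,n_k\ge1$ days in its $k\le K$ stages, concavity of the logarithm gives
$$\sum_t\frac1{d(t,z)}=\sum_{i=1}^kH_{n_i}\le k\ln(eT/k)\le D.$$
So (2) defines a rule. It is forward, because the first email's share may depend on the whole journey.

In (EC.1), call $j<J$ *ordinary* if $x_{t_j}$ and $x_{t_{j+1}}$ lie in the same stage. For such $j$, the path $z_j$ avoids $x_{t_{j+1}}$ and so spends at most $t_{j+1}-t_j$ days in that stage. Hence $1/w[z_j]\le2D(t_{j+1}-t_j)$. These terms and $t_1-1$ total at most $2Dm$.

There are at most $\min\{K,m\}$ other indices, and each has $1/w[z_j]\le2D\max\{1,m/K\}$. They also total at most $2Dm$. Lemma EC.3 gives price at most $4D$.

**Lower Bound.** Let $w$ have finite price $L$. For $K=1$, (EC.5) with $M=T$ gives $L\ge\varphi(T+1)\ge D/4$.

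For $K\ge2$, put $k=\lfloor K/2\rfloor$ and $n=T-1$. For $Z\subseteq[1,n]$ with $|Z|\le k$, let $z(Z)$ be the journey of length $T$ that advances after exactly the days in $Z$.

Fix $Y$ with $|Y|=k-1$ and let $x=z(Y)$. Let $y$ run one stage above $x$ through day $T$, beginning on the day after the first day not in $Y$. For every $u\in[1,n]\setminus Y$, the journey $z(Y\cup\{u\})$ is an exit at $u$. Applying Lemma EC.2 to each residue class of $u$ modulo $d$ gives
$$\sum_{u\in[d,n]\setminus Y}\frac1{w(u-d+1,\,z(Y\cup\{u\}))}\le dLT.\tag{EC.7}$$

For $d\le n$, let $P_d$ be the set of pairs $(t,Z)$ with $t\ge1$ and $|Z|=k$ such that the least element of $Z\cap[t,n]$ is $t+d-1$. Then
$$|P_d|=(n-d+1)\binom{n-d}{k-1}=k\binom{n-d+1}k.$$
Summing (EC.7) over $Y$ bounds the sum of $1/w(t,z(Z))$ over $P_d$ by $dLT\binom n{k-1}$. The sets $P_d$ are disjoint and each journey has one unit of credit. So Cauchy–Schwarz gives
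$$\binom nk\ge\sum_{d=1}^n\frac{|P_d|^2}{dLT\binom n{k-1}},$$
or equivalently,
$$L\ge\frac{k(T-k)}T\sum_{d=1}^n\frac1d\left[\binom{n-d+1}k\Big/\binom nk\right]^2.$$
The bracket is the probability that a random $k$-subset of $[1,n]$ avoids $d-1$ given points, so it is at least $1-(d-1)k/n$. Apply (EC.3) with $\mu=n/k$ and $M=\lceil\mu\rceil$. Since $M+1\ge T/k$ and $K/3\le k\le T/2$,
$$L\ge\frac k2\,\varphi(T/k)\ge\frac D{24}.\qquad∎$$

## EC.6. Proof of Proposition 2

Let $L=L_2(w,\mathcal D_T)$. We may assume $L\le T$. Since $L\ge L_1(w,\mathcal D_T)$, Theorem 2(a) shows that all shares are positive and $\sum_t1/w(t,t)\le\Phi_T\le LT$. So at least $T/2$ days are *good*, meaning that $w(t,t)\ge1/(2L)$.

Put $h=\lceil4L\rceil\le5L$. Among any $h$ good days before a day $\ell$, one satisfies $w(t,\ell)\le1/h\le w(t,t)/2$. Start from the last good day and repeatedly choose such a day among the $h$ preceding good days, for as long as $h$ remain. This yields days $t_1<\dots<t_J$ with
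$$J\ge T/(10L),\qquad w(t_j,t_j)\ge2w(t_j,t_{j+1})\quad(j<J).$$

Consider one segment in which email 1 moves the consumer to the next day, or to $q$ after day $T$. Email 2 ends the journey. It converts with probability $(2/3)^{J-j}$ on day $t_j$, and never on other days.

For small $\eta$, backward induction shows that the stable policy sends email 2 on each day $t_j$ and email 1 on the other days before $t_J$. It converts with probability $(2/3)^{J-1}$ and uses at least one email per consumer. A competitor can take a fraction $1/T$ of the consumers to day $t_J$ and convert them, using at most one email per consumer on average.

Thus $T\ge L\ge(3/2)^{J-1}/T$, which gives $J\le1+5\ln T$. Combining this with $J\ge T/(10L)$ proves the claim. ∎

## EC.7. Proof of Theorem 4

Put $U(s)=\max_{a\ge0}\Gamma_{sa}-\eta\ge0$. We repeat the induction of §EC.1, adding the claim that $g_{sa}\to\Gamma_{sa}$.

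Suppose the claims hold on later days. The function $\kappa(g)/g$ is continuous and equals $1$ near zero. So the probability that a successor $s'$ passes a token back tends to $\gamma U(s')$, and the probability that $(s,a)$ receives one tends to $\Gamma_{sa}$. The strong law gives $g_{sa}\to\Gamma_{sa}$.

The belief used by the optimization module then concentrates at $\kappa(\Gamma_{sa})$, or at $\Gamma_{sa}$ on day 1. Since $\kappa$ is strictly increasing and $\kappa(\eta)=\eta$, the limiting action is $\pi(s)$. This proves convergence.

The function $U$ is the optimal value of the dynamic program with discount factor $\gamma$ in which each email earns $p_{sac}-\eta$ and stopping earns zero. Hence every policy $\pi'$ satisfies
$$\gamma^{T-1}v(\pi')-\eta b(\pi')\le\mathbb EU(s_1).$$
Where $\pi$ sends, $p_{s\pi(s)c}-\eta=U(s)-\gamma\sum_{s'}p_{s\pi(s)s'}U(s')$. Where it stops, $U(s)=0$. Summing over the states visited under $\pi$ gives
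$$v(\pi)-\eta b(\pi)=\mathbb EU(s_1)+(1-\gamma)\,\mathbb E\sum_{t\ge2}U(s_t)\ge\mathbb EU(s_1).$$
If $b(\pi')\le b(\pi)$, the last two displays give $\gamma^{T-1}v(\pi')\le v(\pi)$. ∎
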